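# Uniform attention is an optimal generator: the capacity of Transformers on regular languages

Claude

*Autonomous unpublished manuscript*

## Abstract

The balance condition of Wen et al. (2023) describes how a Transformer predicts a bounded Dyck language on every prefix. A Transformer that samples chooses its own prefixes, and can avoid those it would get wrong. We ask how much of a language it can then generate, and answer this for every prefix-closed regular language. The largest entropy rate of valid output is the value of an explicit finite optimization problem, which we call the capacity. The upper bound holds for softmax Transformers of any fixed size, with arbitrary positional encodings, under growth bounds on the weights. Every smaller rate is reached, with no error at any length, by a single Transformer with uniform attention and no positional encoding.

The capacity is always at least half the entropy of the language, and for a simple trigram rule it is exactly half. For group word problems it is the whole entropy. If the group is not solvable, the entropy lost with $L$ layers is $2^{-\Theta(L)}$.

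## 1 Introduction

Wen, Li, Liu and Risteski (2023) study two-layer Transformers that predict bounded Dyck languages at all lengths. By pumping matched pairs of brackets into a prefix, they show that the contributions of the two brackets to the attention output must cancel. This *balance condition* leaves the attention pattern largely free, and uniform attention satisfies it.

Their argument lets an adversary write the prefix. During sampling the model writes it, so the model only needs balance along strings that it chooses to produce. It can therefore generate from a language that it cannot predict, by giving up some diversity. This raises three questions.

- **(Q1)** How much of the entropy of a language can a Transformer produce while its output stays valid?
- **(Q2)** Does the answer depend on the attention pattern, or does uniform attention suffice beyond Dyck?
- **(Q3)** How many layers are needed?

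**Our contributions.** Let $h$ be the entropy of the language. We define a number $\mathrm{Cap}$ from its automaton and prove the following.

- A **capacity bound** (Theorem 1). The probability that a sample of length $N$ is valid and has surprisal at least $(\mathrm{Cap}+\varepsilon)N$ tends to zero.
- **Optimality of uniform attention** (Theorem 2). Every rate below $\mathrm{Cap}$ is reached without errors. Moreover $h/2\le\mathrm{Cap}\le h$, and both extremes occur (Corollary 1).
- An **exponential depth law** (Theorem 3). Non-solvable group languages have $\mathrm{Cap}=h$, but $L$ layers fall short by $2^{-\Theta(L)}$.

These results reverse the usual order of difficulty. A Transformer can write products in $S_5$, with correct reports of the running product, at nearly full entropy. But suppose it must write letters from $\{0,1,2\}$, never repeating the letter two places back. Then it cannot beat the rate of the template $00{*}{*}00{*}{*}\cdots$ with ${*}\in\{1,2\}$, which loses half the entropy.

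### 1.1 Related Work

Most expressivity results concern models that must handle every string, including those of Hahn (2020), Yao et al. (2021) and Wen et al. (2023). The counting language C-RASP (Yang and Chiang, 2024) models length generalization (Huang et al., 2025). Yang et al. (2026) show that its regular languages are exactly those obtained from wreath products of bounded Dyck monoids, which excludes all nontrivial groups. Yang et al. (2025) compare classifiers with autoregressive models that define a language or distribution exactly. These results ask whether a model captures all of a language. We determine how much of it a model can generate, including when it cannot capture all of it.

Liu et al. (2023) simulate automata in logarithmic depth. Their barrier for non-solvable groups assumes $\mathsf{TC}^0\ne\mathsf{NC}^1$. Chen et al. (2024) prove unconditional depth bounds for a composition task. Theorem 3 is unconditional and concerns entropy rates.

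Validity and breadth also conflict when the language must be learned (Kleinberg and Mullainathan, 2024; Kalavasis et al., 2025). Here the language is known, and the obstruction comes from the architecture.

We borrow several ideas. The cost of erasing information goes back to Landauer (1961) and Bennett (1973); Garner (2019) studies it for pattern generators. Polynomial approximation of bounded attention is used by Alman and Song (2023). The heights in Lemma 2 resemble asymmetric numeral systems (Duda, 2009). Lemma 3 iterates Kilian's (1988) randomization of group products. The description of derived subgroups by flows is classical (see Myasnikov et al., 2010).

## 2 Setup and notation

**Regular languages.** Logarithms have base 2. Fix a finite deterministic automaton with states $S$, alphabet $\Sigma$, initial state $s_0$ and partial transition function $\delta$. All states are reachable. A word $w$ is *readable from* $s$ if $\delta(s,w)$ is defined, and *valid* if it is readable from $s_0$. Every nonempty prefix-closed regular language has this form, including the prefixes of $\mathsf{Dyck}_{k,D}$. We assume that the entropy

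$$h=\lim_{N\to\infty}\tfrac1N\log\#\{\text{valid words of length }N\}$$

is positive, since otherwise there is no rate to determine.

A generator need not know the current state, provided that its output is safe from every state still possible. We therefore work with sets of states. Write $R\xrightarrow{w}R'$ if $\delta(s,w)$ is defined and lies in $R'$ for every $s\in R$. Write $R\leadsto R'$ if this holds for some word, possibly empty. A *class* is an equivalence class of this preorder.

**Transformer architecture.** Position 0 holds a starting token. The initial activation at position $t$ is an arbitrary function of $t$ and the token $x_t$. Each head maps the activation at $t$ to a query $q_t$, key $k_t$ and value $v_t$, and returns

$$\frac{\sum_{j\le t}e^{\langle q_t,k_j\rangle}v_j}{\sum_{j\le t}e^{\langle q_t,k_j\rangle}}.$$

The next activation is a function of the current one and the head outputs. After $L$ layers, a final map gives the next-letter distribution $Q(\cdot\mid x_{1:t})$. All these position-wise maps may depend on $t$. We also write $Q$ for the law of the sampled word.

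**Definition 1 (Tame Transformers).** Let $(Q_N)$ be a sequence of Transformers with fixed depth, number of heads and dimension $m$, and put $K=N^{1/(2m+3)}$. The sequence is *tame* if, for large $N$, all position-wise maps after the embedding are $e^K$-Lipschitz, and

$$\|q_t\|,\|k_t\|\le K,\qquad \|v_t\|\le e^K$$

on all inputs of length at most $N$.

The weights may depend on $N$, and arithmetic is exact. Any fixed standard softmax Transformer with bounded or rotary positional encodings and a positive LayerNorm constant is tame. It remains tame if scores are multiplied by $\log N$ and the LayerNorm constant is polynomially small.

**Generation objective.** A sequence $(Q_N)$ *reaches rate* $\rho$ if

$$\limsup_{N\to\infty}\ Q_N\big[x_{1:N}\text{ is valid and }Q_N(x_{1:N})\le2^{-\rho N}\big]>0 .$$

This weak requirement makes the upper bound stronger. Our constructions satisfy it with probability tending to one.

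## 3 Theoretical Analyses

### 3.1 Generation Is Limited By Entropy In Both Directions Of Time

A *junction* is a pair $\tau=(f,g)$ of maps $\Sigma\to2^S$. It summarizes the model's memory at one moment. If the last letter was $a$, then $f(a)$ is the set of states from which the model's continuation is safe. If the model now emits $b$, that set becomes $g(b)$.

**Definition 2 (Balanced law and capacity).** A joint law of a junction $\tau=(f,g)$ and two letters $A,B$ is *balanced* if there is a class $\mathcal C$ of nonempty sets such that:

- **(B1)** almost surely, $f(A)\in\mathcal C$ and $f(A)\xrightarrow{B}g(B)$;
- **(B2)** the pairs $(A,f(A))$ and $(B,g(B))$ have the same law.

The *capacity* is

$$\boxed{\ \mathrm{Cap}=\max_{\text{balanced laws}}\ \min\{H(B\mid\tau,A),\ H(A\mid\tau,B)\}.\ }$$

For each class, this maximizes a concave function over a polytope.

**Theorem 1 (Capacity bound).** No tame sequence reaches a rate above $\mathrm{Cap}$.

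*Remark.* The first entropy measures freedom in the next letter. The second measures uncertainty about the last letter. It appears because attention sums can be run backwards by subtracting the terms of later letters. A letter that can be recovered from the memory in this way contributes no entropy.

To make this precise, define the *memory* of a head after a word $u$ as the function

$$M_u(q)=\sum_{j\le|u|}e^{\langle q,k_j\rangle}(1,v_j),\qquad\|q\|\le K .$$

For words of equal length, let $d_l(u,u')$ be the largest uniform distance between their memories over the heads of layers $1,\dots,l$. Put $d_0=0$ and $d=d_L$.

**Lemma 1 (Memory is small and reversible).** For a tame sequence there is $\Lambda=e^{O(K^2)}$, with $\Lambda\ge N$, such that the following hold for words of length at most $N$.

- **(a)** $\Lambda^{-1}d(u,u')\le d(uw,u'w)\le\Lambda d(u,u')$.
- **(b)** If $u,u'$ end in the same letter, the laws of their continuations are within $\Lambda d(u,u')$ in total variation.
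- **(c)** For every constant $C$ and every $t$, there is a map $Z$ on $\Sigma^t$ with $2^{O(N/K)}$ values whose fibers have diameter at most $\Lambda^{-C}$.
- **(d)** For a head of layer $l+1$ and a letter $b$, the increment $M_{ub}-M_u$ is $\Lambda$-Lipschitz in $u$ for $d_l$.

The proof is in Appendix A.1.

**Proof of Theorem 1.** Suppose the event defining rate $\mathrm{Cap}+\varepsilon$ has probability at least $p_0>0$ for infinitely many $N$. For such $N$, let $X$ have the law of $Q=Q_N$ conditioned on that event. Then

$$H(X)\ge(\mathrm{Cap}+\varepsilon)N-O(1).$$

We extract nearly balanced laws from $X$.

*Step 1: defining the junctions.* Put $n=\lfloor\log N\rfloor$ and $\ell=\lfloor N/n^2\rfloor$. Divide the first $n^2\ell$ positions into $n$ epochs, each made of $n$ windows of length $\ell$.

For a word $u$ ending in some epoch, let $\varphi(u,s)$ be the $Q$-probability that its continuation to the end of that epoch is not readable from $s$. Put $\varphi(u,\text{undefined})=1$. For $t<t'$ in one epoch,

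$$\mathbb E_Q\big[\varphi(x_{1:t'},\delta(s,x_{t+1:t'}))\mid x_{1:t}\big]=\varphi(x_{1:t},s).\tag{1}$$

Also define

$$\psi(u,a,s)=\min\{\varphi(u',s)+\Lambda d(u,u'):\ |u'|=|u|,\ u'\text{ ends in }a\}.$$

By Lemma 1(b), $\psi(u,a,s)=\varphi(u,s)$ when $u$ ends in $a$. Call the numbers $\psi(u,a,s)$ and $\varphi(ub,s)$, over all $a,b,s$, the *risks* of $u$. By Lemma 1(a,b), each is $\Lambda^2$-Lipschitz in $u$.

Independently of $X$, choose a window $I$ uniformly among those that are not last in their epoch. Given $I$, choose $T$ uniformly in $I$, and independently choose $T'$ uniformly in the next window.

Fix an integer $J\ge4$. Call a quantity *small* if it is $O(1/J)+o(1)$ as $N\to\infty$, with the implied constant independent of $J$. The intervals $(\theta^2,\theta]$ with $\theta=J^{-2^j}$, $0\le j<J$, are disjoint. We can therefore choose one which, except with probability $O(1/J)$, contains no risk of $X_{1:T}$ and no number $\varphi(X_{1:T'},s)$. Call this the *gap event*. Set

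$$R(u)=\{s:\varphi(u,s)\le\theta/2\},\quad f_u(a)=\{s:\psi(u,a,s)\le\theta/2\},\quad g_u(b)=R(ub).$$

Let $R_t=R(X_{1:t})$, and let $\tau_t=(f_u,g_u)$ for $u=X_{1:t}$. Put $(\tau,A,B)=(\tau_T,X_T,X_{T+1})$. Then $f(A)=R_T$ and $g(B)=R_{T+1}$.

*Step 2: the sets are nonempty and consistent.* Let $s_t$ be the true state after $t$ letters. The quantity

$$\mathbb E_Q\big[\mathbf 1\{x_{1:t}\text{ valid}\}\,\varphi(x_{1:t},s_t)\big]$$

is at most the probability that the first error occurs in the epoch of $t$. These probabilities sum to at most 1 over the epochs. Hence $\mathbb E\,\varphi(X_{1:T},s_T)\le1/(p_0n)$. Since $\theta$ is bounded below in terms of $J$, the set $R_T$ is nonempty with probability $1-o(1)$.

Let $t'\in\{T+1,T'\}$. By (1) and Markov's inequality, for each $s$ the event

$$\varphi(X_{1:T},s)\le\theta^2\quad\text{and}\quad\varphi\big(X_{1:t'},\delta(s,X_{T+1:t'})\big)>\theta$$

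has probability at most $\theta/p_0$. Together with the gap event, this shows that $R_T\xrightarrow{B}R_{T+1}$ and $R_T\leadsto R_{T'}$, except with small probability.

*Step 3: fixing a class.* Give the classes distinct integer ranks that are nondecreasing along $\leadsto$. By telescoping within each epoch, the rank of $R_{T'}$ minus the rank of $R_T$ has mean $O(1/n)$. It is a bounded integer, and it is negative with small probability. It is therefore zero except with small probability.

Let $\mathcal C$ be the class of $R_{T'}$, and put $\omega=(I,\mathcal C)$. Given $\omega$, the time $T$ is still uniform in $I$ and independent of $X$. Let $\mu_\omega$ be the conditional law of $(\tau,A,B)$. Under $\mu_\omega$, the two laws in (B2) are within $1/\ell$ in total variation.

For any law $\mu$ and class $\mathcal C$, let $\mathrm{viol}(\mu,\mathcal C)$ be the distance between the two laws in (B2), plus the probability that $f(A)$ is empty or (B1) fails. We have shown that $\mathbb E\,\mathrm{viol}(\mu_\omega,\mathcal C)$ is small.

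*Step 4: the two entropies.* Write $I=(t_0,t_1]$, and let $H_\omega$ denote entropy given the value of $\omega$. Put $h_\omega=H_\omega(X_I\mid X_{1:t_0})/\ell$. The eligible windows omit only $o(N)$ positions, and $\mathcal C$ carries $O(1)$ bits. The chain rule thus gives $\mathbb E\,h_\omega\ge\mathrm{Cap}+\varepsilon-o(1)$.

Since $\tau_t$ is a function of $X_{1:t}$,

$$H_\omega(B\mid\tau,A)\ge\frac1\ell\sum_{t\in I}H_\omega(X_{t+1}\mid X_{1:t})\ge h_\omega-o(1).$$

For the other direction, let $Z=Z(X_{1:t_1})$ come from Lemma 1(c) with $C=5$. For $t\in I$, take the lexicographically first word of length $t_1$ with this value of $Z$ and with suffix $X_{t+1:t_1}$. Let $\hat\tau_t$ be the junction of its prefix of length $t$.

By Lemma 1(a), that prefix is within $\Lambda^{-4}$ of $X_{1:t}$. Their risks differ by at most $\Lambda^{-2}$, which is below $\theta/4$ for large $N$. So $\hat\tau:=\hat\tau_T$ equals $\tau$ on the gap event. Applying the chain rule from right to left,

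$$\ell h_\omega\le H_\omega(Z)+\sum_{t\in I}H_\omega(X_t\mid Z,X_{t+1:t_1})\le O(N/K)+\ell\,H_\omega(A\mid\hat\tau,B).$$

Here $N/K=o(\ell)$. Replacing $\hat\tau$ by $\tau$ lowers the last entropy by at most $H_\omega(\tau\mid\hat\tau)$. By Fano's inequality, this has mean $O(\log J/J)$. Writing $\mathcal M(\mu)$ for the minimum in Definition 2, we obtain

$$\mathbb E\,\mathcal M(\mu_\omega)\ge\mathrm{Cap}+\varepsilon-O(\log J/J)-o(1).\tag{2}$$

*Step 5: compactness.* Both $\mathcal M$ and $\mathrm{viol}$ are continuous on a fixed simplex, and zero violation implies balance. So there is a constant $C_\varepsilon$ such that, for all $\mu$ and $\mathcal C$,

$$\mathcal M(\mu)\le\mathrm{Cap}+\varepsilon/2+C_\varepsilon\,\mathrm{viol}(\mu,\mathcal C).$$

Take expectations, let $N\to\infty$, and then let $J\to\infty$. This contradicts (2). ∎

### 3.2 Uniform Attention Approaches The Capacity

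For the construction we use the architecture of Wen et al. Each layer has one head. It applies LayerNorm to the head output, adds the residual, and applies a ReLU network. LayerNorm centers a vector and divides it by the larger of its norm and a constant $C_{LN}$. A linear map outputs the next-letter probabilities.

**Theorem 2 (Optimality of uniform attention).** For every $\varepsilon>0$ there is one such Transformer, with $C_{LN}=0$, uniform attention in every layer and no positional encoding, such that:

- every prefix of its infinite sample is valid;
- $-\frac1N\log Q(x_{1:N})$ converges almost surely to a constant at least $\mathrm{Cap}-\varepsilon$.

A tame sequence generates the same laws. Hence $\mathrm{Cap}$ is exactly the supremum of the rates reached by tame sequences.

The proof has two ingredients. The first turns a balanced law into a code whose memory evolves by permutations.

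**Lemma 2 (Reversible codes).** For every $\varepsilon>0$ there are a length $p$ and the following objects:

- a finite set $Y$, with permutations $\gamma(t,b)$ for $t\in[p]$ and $b\in\Sigma$;
- a labeling $\lambda:Y\times\Sigma\to2^S$, and a pair $(y_0,a_0)$ with nonempty label;
- a set $W\subseteq\Sigma^p$ with $\log|W|\ge(\mathrm{Cap}-\varepsilon)p$.

For each $x\in W$, putting $x_0=a_0$ and $y_t=y_{t-1}\gamma(t,x_t)$ gives

$$(y_p,x_p)=(y_0,a_0),\qquad\lambda(y_{t-1},x_{t-1})\xrightarrow{x_t}\lambda(y_t,x_t)\quad(t\in[p]).\tag{3}$$

Uniform attention only adds, so we must replace permutations by counters. A *counter program* of depth $L$ has integer counters $c_1,\dots,c_L$, initially zero. On each letter, $c_l$ changes by an integer function of that letter and the old values of $c_1,\dots,c_{l-1}$. The program is *balanced* on a word if all counters end at zero. Such a word plays the role of a matched pair of brackets.

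The second ingredient shows that counters can follow any finite group once some words are discarded. A word is *primitive* if it is not a power of a shorter word.

**Lemma 3 (Balanced counters follow any group).** Let $U\subseteq\Sigma^P$ consist of primitive words, where $P\ge2$ has $\nu$ prime factors counted with multiplicity. Let $\Gamma$ be a finite group, $\gamma:[P]\times\Sigma\to\Gamma$ a map, and $L\ge1$. There is $U'\subseteq U$ with

$$|U'|\ge|U|\,\big(1-(1-1/|\Gamma|)^L\big)^P\,(|\Sigma|P)^{-\nu}P^{-L},$$

and a counter program of depth at most $\nu+L$ that is balanced on every word of $U'$. After $t<P$ letters of any $x\in U'$, its counters determine $t$ and the product $\gamma(1,x_1)\cdots\gamma(t,x_t)$.

The two lemmas and Theorem 2 are proved in Appendices A.2–A.4. The formula has the following consequences, proved in Appendix A.5.

**Corollary 1.**

1. Every language satisfies $h/2\le\mathrm{Cap}\le h$.
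2. If each letter acts injectively on the states where it is defined, then $\mathrm{Cap}=h$. This includes bounded Dyck languages.
3. The language over $\{0,1,2\}$ defined by $x_t\ne x_{t-2}$ has $h=1$ and $\mathrm{Cap}=1/2$.

The strategy behind $h/2$ imitates Dyck. The generator writes a block and stores it, then writes it again and erases each stored letter as it goes. The second copy serves as the closing brackets.

### 3.3 No Fixed Depth Suffices For Non-Solvable Groups

For a finite group $\Gamma$, take $S=\Gamma$ and $s_0=1$. Each $g\in\Gamma$ gives two letters. The letter $g$ multiplies the state on the right by $g$. The *report* $\bar g$ is readable only in state $g$, which it leaves unchanged. By Corollary 1, $\mathrm{Cap}=h=\log(|\Gamma|+1)$.

Let $\mathrm{Cap}_L$ be the supremum of the rates reached by tame sequences with $L$ layers, of any dimension and number of heads.

**Theorem 3 (Exponential depth law).** If $\Gamma$ is not solvable, there is $c>0$ such that for all $L\ge3$,

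$$c\,16^{-L}\ \le\ h-\mathrm{Cap}_L\ \le\ -\log\big(1-(1-1/|\Gamma|)^{L-2}\big).$$

The upper bound comes from Lemma 3. For the lower bound, a generator with nearly full entropy has enough freedom for us to trace an iterated commutator among its prefixes. This changes the group element but almost preserves the memory of $L$ layers. The proof is in Appendix A.6.

## 4 Conclusion

A Transformer that writes its own input can maintain balance by restricting what it writes. The entropy it must give up is exactly $h-\mathrm{Cap}$, and among tame models no attention pattern does better than the uniform one.

Some restriction like tameness is necessary. Hard attention to recent positions represents every $n$-gram model (Svete and Cotterell, 2024), and so escapes Corollary 1(3). Sliding windows and linear distance biases also lie outside Definition 1. Our results are asymptotic in length at fixed model size, and the constructions are large. The smallest sufficient size remains open, as does the question of whether training finds these generators.

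## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 1

Let two words agree on the positions $(t_0,t_1]$. Suppose their prefixes of some length $t\in[t_0,t_1]$ are at $d_l$-distance $\eta$. We claim that, through layer $l$, their activations on $(t_0,t_1]$ and their memories at all times in $[t_0,t_1]$ differ by at most $e^{O(K^2)}\eta$.

Induct on the layer. The initial activations on $(t_0,t_1]$ are equal. A memory at any time in $[t_0,t_1]$ is obtained from the memory at time $t$ by adding or subtracting at most $N$ terms. Each term is an $e^{O(K^2)}$-Lipschitz function of a preceding-layer activation on $(t_0,t_1]$. This gives the claim for memories.

A head output is a ratio of components of its memory, evaluated at its query. The memory has norm and Lipschitz constant $e^{O(K^2)}$, and the denominator is at least $e^{-K^2}$. This gives the claim for the next activations.

Taking $t=t_0$ and $t=t_1$ proves (a). Taking $t=t_0=t_1-1$ proves (d). Taking $t=t_1=t_0+1$ proves (b) for one generated letter. For a whole continuation, couple the letters one at a time and use (a).

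For (c), truncate the Taylor series of each exponential at degree $\lceil C'K^2\rceil$. Since $|\langle q,k_j\rangle|\le K^2$, for $C'\ge e^2$ this changes a memory by at most $e^{O(K^2)-C'K^2}$. As a polynomial in $q/K$, the truncation has $O(K^{2m})$ coefficients, each of size $e^{O(K^2)}$. Let $Z$ record them for all heads, rounded to multiples of $e^{-C'K^2}$. For a large constant $C'$, the fibers have diameter at most $\Lambda^{-C}$. The description takes $O(K^{2m+2})=O(N/K)$ bits. ∎

### A.2 Proof of Lemma 2

**An irreducible chain.** Let $\mu$ be an optimal balanced law, with class $\mathcal C$. Let $\pi$ be the common law in (B2), and call the pairs in its support *colors*. Define a Markov chain on pairs $(\tau_t,x_t)$, where $\tau_t=(f_t,g_t)$, in three steps:

1. Draw $x_{t+1}$ from $\mu(B\mid\tau_t,A=x_t)$.
2. Put $\alpha_{t+1}=(x_{t+1},g_t(x_{t+1}))$.
3. Draw $\tau_{t+1}$ from the law of $\tau$ given $(A,f(A))=\alpha_{t+1}$. We write this law as $\mu(\tau\mid\alpha_{t+1})$.

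By (B2), the law of $(\tau,A)$ is stationary.

We may assume that this chain is irreducible, at an arbitrarily small cost in both entropies. Indeed, take two colors $(a,R)$ and $(a',R')$. By balance, $R\leadsto R''\xrightarrow{a'}R'$ for some $R''\in\mathcal C$. Following the images of $R$ letter by letter gives a walk between the two colors, with all its sets in $\mathcal C$. Join such walks into a closed walk through every color.

Represent each step $(a,R)\to(b,R')$ of this walk by $A=a$, $B=b$, $f\equiv R$ and $g\equiv R'$. A uniformly chosen step has a balanced law. Mixing a little of it into $\mu$ makes the chain irreducible.

**The permutations.** Fix $\eta>0$. For letters of positive conditional probability, put

$$i(\tau,a)=\lfloor-\eta^{-1}\log\mu(A=a\mid\tau)\rfloor,\qquad o(\tau,b)=\lfloor-\eta^{-1}\log\mu(B=b\mid\tau)\rfloor .$$

Let $z_*$ bound these integers. For each junction $\tau$ in the support and each integer height $0\le z\le z_{\max}$, put $\lceil D\mu(\tau)2^{\eta z}\rceil$ vertices in $Y$. Choose the constant $D$ so that rounding up costs at most a factor $2^\eta$. We choose $z_{\max}$ below. A vertex $y$ with junction $(f,g)$ has labels $\lambda(y,a)=f(a)$.

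Give each vertex an *in-port* for every possible $a$, of color $(a,f(a))$ and level $z+i(\tau,a)$. Give it an *out-port* for every possible $b$, of color $(b,g(b))$ and level $z+o(\tau,b)$.

Fix a color $\alpha$ and a level $\zeta\in[z_*,z_{\max}]$. The number of in-ports with this color and level, on vertices with junction $\tau$, is

$$D\,2^{\eta\zeta}\,\pi(\alpha)\,\mu(\tau\mid\alpha)$$

times a factor in $[1,2^{2\eta}]$. Their total over $\tau$ is $D2^{\eta\zeta}\pi(\alpha)$ times such a factor. By (B2), the same holds for the total number of out-ports.

Independently for each time $t\in[p]$, each color and each level, choose a uniform maximum matching between out-ports and in-ports. At the levels above, a given out-port of color $\alpha$ is matched to a vertex with junction $\tau$ with probability at least

$$2^{-2\eta}\mu(\tau\mid\alpha).\tag{4}$$

For each $t$ and $b$, the matched ports with letter $b$ define a partial injection of $Y$. Extend it to a permutation $\gamma(t,b)$.

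**Counting words.** Put

$$\Delta=H(B\mid\tau)-H(A\mid\tau)=H(B\mid\tau,A)-H(A\mid\tau,B),$$

and let $\Delta^+,\Delta^-$ be its positive and negative parts. Start the chain at a fixed pair $(\tau_0,a_0)$, and let $p$ be a large multiple of its period. Give a trajectory the heights

$$z_0=\lceil p\Delta^-/\eta\rceil+3p,\qquad z_{t+1}=z_t+o(\tau_t,x_{t+1})-i(\tau_{t+1},x_{t+1}).$$

Call a trajectory of positive probability *typical* if it returns to $(\tau_0,a_0)$ at time $p$ and satisfies

$$\prod_{t<p}\mu(B=x_{t+1}\mid\tau_t,A=x_t)\le2^{-p(H(B\mid\tau,A)-\eta)},\qquad\max_{t\le p}|\eta(z_t-z_0)-t\Delta|\le2\eta p .$$

The stationary mean of $\eta(z_{t+1}-z_t)$ is within $\eta$ of $\Delta$. By the ergodic theorem, both inequalities hold with probability tending to one. The return probability is bounded below, so typical trajectories have total probability $\Omega(1)$.

Their heights are at least $p\ge z_*$, and their final heights satisfy $\eta z_p\le p\Delta^++6\eta p$. Choose $z_{\max}$ to exceed all their heights by $z_*$.

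Fix a vertex $y_0$ with junction $\tau_0$ and height $z_0$. A trajectory is *realized* if reading its letters from $y_0$ uses only matched ports and visits its junctions in order. By (4), a typical trajectory is realized with probability at least

$$2^{-2\eta p}\prod_{t=1}^p\mu(\tau_t\mid\alpha_t)\ \ge\ \Pr[\text{trajectory}]\;2^{p(H(B\mid\tau,A)-3\eta)} .$$

Distinct realized trajectories spell distinct words. Some choice of matchings therefore yields $\Omega(2^{p(H(B\mid\tau,A)-3\eta)})$ such words.

They end at $O(2^{p\Delta^++6\eta p})$ vertices. Let $W$ consist of those with the most common endpoint. Since $H(B\mid\tau,A)-\Delta^+$ is the minimum of the two entropies, $W$ has the required size when $\eta$ is small and $p$ is large.

The common endpoint has junction $\tau_0$. Follow each $\gamma(p,b)$ by the transposition exchanging that endpoint with $y_0$. Then every word returns to $y_0$, with the same labels. Finally, $f_t(x_t)=g_{t-1}(x_t)$ along each trajectory, so (B1) gives (3). ∎

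### A.3 Proof of Lemma 3

**A clock.** Suppose the counters built so far are balanced and determine $t\bmod r$, where $r$ divides $P$ and $r<P$. Initially $r=1$.

A primitive word is nonconstant on some residue class $i$ modulo $r$. So some letter $a$ occurs there $n$ times, with $0<n<P/r$. There are at most $|\Sigma|P$ triples $(i,a,n)$. Assign one to each word, and keep the words with the most common triple.

Add a counter that changes by $(P/r)\mathbf 1\{x_t=a\}-n$ at positions $t\equiv i\pmod r$, and is unchanged elsewhere. It is balanced on the kept words. After $j$ such positions, its value is $-nj$ modulo $P/r$. It therefore determines $j$ modulo

$$r'=\frac{P/r}{\gcd(n,P/r)}\ge2 .$$

The counters now determine $t\bmod rr'$, and $rr'$ divides $P$. After at most $\nu$ rounds they determine $t\bmod P$.

**The group.** For $l\in[L]$, put $\kappa_l(0)=1$. Choose all entries $\kappa_l(j)$, $j\ge1$, independently and uniformly from $\Gamma$. Add counters $c_1,\dots,c_L$, which will represent the element

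$$\Phi(c)=\kappa_L(c_L)\cdots\kappa_1(c_1).$$

At position $t<P$, put $z_0=\gamma(t,x_t)$ and process $l=1,\dots,L$ in order:

- If $z_{l-1}=1$, put $c_l'=c_l$ and $z_l=1$.
- Otherwise, put $c_l'=c_l+1$ and $z_l=\kappa_l(c_l)\,z_{l-1}\,\kappa_l(c_l+1)^{-1}$.

Each increment depends only on the letter, the clock and the lower counters. In both cases $\kappa_l(c_l)z_{l-1}=z_l\kappa_l(c_l')$. Consequently

$$\Phi(c)\,\gamma(t,x_t)=z_L\,\Phi(c').$$

Thus $\Phi(c)$ is the running product as long as $z_L=1$ at every step.

Fix a word. Each time $c_l$ increases, it uses a table entry not used before. Hence $z_l$ is then uniform given everything revealed so far. At each step, the conditional probability that $z_L\ne1$ is therefore at most $(1-1/|\Gamma|)^L$. By averaging, some choice of tables works throughout on a fraction at least $(1-(1-1/|\Gamma|)^L)^P$ of the words. Fix these tables and keep those words.

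After $P-1$ letters, the new counters have at most $P^L$ joint values. Keep the words with the most common value. At position $P$, which the clock recognizes, subtract that value. All counters now end at zero. ∎

### A.4 Proof of Theorem 2

**The generator.** The lower bound in Corollary 1(1), whose proof does not use this theorem, gives $\mathrm{Cap}>0$. Assume $\varepsilon<\mathrm{Cap}$, and apply Lemma 2 with $\varepsilon/2$. In particular $|W|\ge2$.

Put $P=np$, and let $U$ be the set of primitive words in $W^n$. A nonprimitive word is determined by its period and its first $\lceil n/2\rceil$ blocks. Hence $|U|\ge|W|^n/2$ for large $n$.

Apply Lemma 3 with $\Gamma=\mathrm{Sym}(Y)$, with $\gamma$ extended periodically, and with $L=\lceil|\Gamma|\ln(2P)\rceil$. The group is fixed as $n$ grows, so for large $n$,

$$\log|U'|\ge n\log|W|-O(\log^2P)\ge(\mathrm{Cap}-\varepsilon)P .$$

A *configuration* consists of the counters and the last letter. Each word of $U'$ starts and ends in the configuration $(0,a_0)$. Along these words, the configuration determines $t\bmod P$ and $y_t$, and hence the label $\lambda(y_t,x_t)$.

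Let $X$ be uniform on $U'$. In each configuration, let the generator draw its next letter from the conditional law of the next letter of $X$ given that configuration. By induction, its configuration at each time has the same law as under $X$. It therefore returns to $(0,a_0)$ every $P$ letters, and its blocks are independent and identically distributed. The entropy of a block is

$$\sum_{t<P}H(X_{t+1}\mid\text{configuration at }t)\ge H(X)=\log|U'| .$$

The strong law of large numbers gives the claimed rate.

Every transition of the generator occurs in some word of $U'$, so it respects the labels as in (3). Its output is therefore readable from every state of $\lambda(y_0,a_0)$. Begin by emitting a fixed word $w_0$ that leads from $s_0$ to such a state. The counters stay at zero during $w_0$, and the generator then starts in $(0,a_0)$.

**The Transformer.** We read counters against the starting token, as in Corollary 1 of Wen et al. Reserve three coordinates, and choose orthonormal vectors $e,e'$ on them, each with coordinate sum zero.

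At the input of the layer computing $c_l$, the other coordinates hold a one-hot code of

$$\big(x_t,\ \min\{t,|w_0|+1\},\ c_1,\dots,c_{l-1}\big)$$

at time $t$. Only finitely many tuples occur on samples. For a fixed letter, the update of the lower counters is triangular, and so invertible. The tuple therefore determines the increment of $c_l$ at time $t$.

Let the value matrix send the starting token to $e'$, and every other tuple to its increment times $e$. Uniform attention returns $(c_le+e')/(t+1)$, and LayerNorm turns this into

$$\frac{c_le+e'}{\sqrt{c_l^2+1}}.$$

With the residual added, this vector ranges over a finite set and determines the next tuple. A ReLU network interpolates the required map.

One initial layer supplies the truncated position. It uses increment 1, so its $e'$-coordinate is $(t^2+1)^{-1/2}$. A piecewise linear function of this number gives $\min\{t,|w_0|+1\}$. The output probabilities are linear in the final one-hot code.

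On samples of length at most $N$, every LayerNorm input has norm at least $1/(N+1)$. Setting $C_{LN}=1/(N+1)$ and projecting the output onto the probability simplex thus leaves the sampled law unchanged. The resulting sequence is tame. ∎

### A.5 Proof of Corollary 1

We use two standard facts (see Parry, 1964). Some strongly connected component of the automaton carries a stationary random walk of entropy rate $h$. At any state $s$ of that component, there are $2^{p(h-o(1))}$ closed walks of length $p$, for $p$ a multiple of the period.

**(1)** Let $w$ be a uniform closed walk of length $p$ at $s$. Consider the text $ww\,w'w'\cdots$ made from independent copies, observed at a uniform phase. Let $A,B$ be the letters just before and just after the observation.

Define a register $G$ that records the phase and one word. After $t<p$ letters of a first copy, it holds $w_{1:t}$ and has label $\{\delta(s,w_{1:t})\}$. After $t<p$ letters of a second copy, it holds $w_{t+1:p}$ and has label $\{s':\delta(s',w_{t+1:p})=s\}$.

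The register and the next letter determine the next register. Let $f$ be constantly the current label. Let $g(b)$ be the label after $b$, or $\emptyset$ if $b$ is impossible. All labels lie in the class of $\{s\}$, condition (B1) holds by construction, and (B2) holds by stationarity.

The junction is a function of $G$. The chain rule, applied forwards on first copies and backwards on second copies, gives

$$H(B\mid\tau,A)\ge H(B\mid G,A)=\frac{H(w)}{2p},\qquad H(A\mid\tau,B)\ge H(A\mid G,B)=\frac{H(w)}{2p}.$$

Letting $p\to\infty$ gives $\mathrm{Cap}\ge h/2$. Theorem 2 then gives $\mathrm{Cap}\le h$.

**(2)** Let $s$ be the current state of the stationary walk, with incoming letter $A$ and outgoing letter $B$. Put $f\equiv\{s\}$, and $g(b)=\{\delta(s,b)\}$ where defined. This law is balanced, and $A,B$ are independent given $s$. We have $H(B\mid s)=h$. By injectivity, $(A,s)$ determines the incoming edge. Hence $H(A\mid s)=H(\text{edge})-H(s)=h$ as well.

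**(3)** Let the state record the last two letters, or the whole word if it is shorter. Clearly $h=1$. Take a balanced law. For a pair $\alpha=(b,R)$ in the support of the law in (B2), let $\mathrm{Out}(\alpha)$ be the set of letters readable from all of $R$. Let $\mathrm{In}(\alpha)$ be the set of possible values of $A$ given $(B,g(B))=\alpha$.

By (B1) and (B2), $f(A)$ almost surely contains a state ending in $A$. Then $g(B)$ contains the state $AB$, from which $A$ is not readable. So $\mathrm{In}(\alpha)$ and $\mathrm{Out}(\alpha)$ are disjoint subsets of a three-letter alphabet. Using (B2),

$$H(B\mid\tau,A)+H(A\mid\tau,B)\le\mathbb E\log\big(|\mathrm{Out}(\alpha)|\,|\mathrm{In}(\alpha)|\big)\le1 .$$

Thus $\mathrm{Cap}\le1/2$, and (1) gives equality. ∎

### A.6 Proof of Theorem 3

**Upper bound on the loss.** Let $P$ be prime. Let $U$ consist of the nonconstant valid words of length $P$ that end in $\bar1$. They are primitive, and $|U|\ge(|\Gamma|+1)^{P-2}-1$.

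Apply Lemma 3 with $L-2$ group counters, taking $\gamma(t,g)=g$ and $\gamma(t,\bar g)=1$. Use the construction of Appendix A.4 with $Y=\Gamma$, $y_0=1$, $a_0=\bar1$ and $\lambda(y,a)=\{y\}$. Including the clock and the initial layer, it has $L$ layers. Letting $P\to\infty$ gives the bound.

**Lower bound on the loss.** Suppose $L$ layers reach rate $h-\Delta$, where $\Delta=c\,16^{-L}$. Let $X$ be the sample conditioned on the defining event, as in Theorem 1. Constants in $O(\Delta)$ and $O(\sqrt\Delta)$ will depend only on $\Gamma$.

Take $Z=Z(X)$ from Lemma 1(c) with $C=L+3$. Write $s(u)=\delta(s_0,u)$, and put

$$\sigma_t=(Z,\ s(X),\ X_{t+2:N}).$$

By injectivity, $\sigma_t$ determines $s(X_{1:t+1})$. Exactly $|\Gamma|+1$ letters leave each state, and exactly $|\Gamma|+1$ enter it. Hence the deficits

$$h-H(X_{t+1}\mid X_{1:t})\qquad\text{and}\qquad h-H(X_{t+1}\mid\sigma_t)$$

are nonnegative. By the chain rule, each sums over $t$ to at most $\Delta N+o(N)$. Also, the expected relative entropies of the next-letter laws of $X$ with respect to those of $Q$ sum to $O(1)$.

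For large $N$, choose $t$ at which all three quantities are $O(\Delta)$, both at $t$ and at $t+1$. For small $c$, Pinsker's and Markov's inequalities give two facts.

1. For each $g\in\Gamma$, conditioning on $X_{t+1}=g$ changes the law of $X_{1:t}$ by $O(\sqrt\Delta)$ in total variation. The same holds for the law of $\sigma_t$.
2. With probability $1-O(\sqrt\Delta)$, the prefix $u=X_{1:t}$ is *informed*. This means that $Q(\cdot\mid u1)$ is within $1/(4|\Gamma|+4)$ in total variation of the uniform law on the letters readable from $s(u)$.

Define a random $(g,g')$-*move* from a prefix $u$ of length $t$. Sample $\sigma_t$ given $X_{1:t+1}=ug$. Then sample a new prefix $u'$ given that value of $\sigma_t$ and $X_{t+1}=g'$. The move fails if a conditioning event is null. By fact 1, a move changes the law of $X_{1:t}$ by $O(\sqrt\Delta)$, counting failure as an extra outcome. By Lemma 1(a,c), a successful move satisfies

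$$s(u)g=s(u')g',\qquad d(ug,u'g')\le\Lambda^{1-C}.\tag{5}$$

Let $F$ be the free group on symbols $[g]$, $g\in\Gamma$, with derived series $F^{(l)}$. Since $\Gamma$ is not solvable, some iterated commutator $\xi\in F^{(L)}$ of length $n\le4^L$ has nontrivial image in $\Gamma$.

Start from a sample of $X_{1:t}$ and read $\xi$. Make a $(g,1)$-move for each $[g]$, and a $(1,g)$-move for each $[g]^{-1}$. Since $n\sqrt\Delta\le\sqrt c$, for small $c$ there is a successful sequence $u_0,\dots,u_n$ whose two ends are informed. By (5), $s(u_n)\ne s(u_0)$.

We claim that if the part of $\xi$ between $u_i$ and $u_j$ lies in $F^{(l)}$, then $d_l(u_i,u_j)=O(\Lambda^{l-C})$. The constant here may depend on $L$. The claim is trivial for $l=0$.

For the induction step, take a part lying in $F^{(l+1)}$ and a head of layer $l+1$. Lower layers are covered by the induction hypothesis. Put $D(u,b)=M_{ub}-M_u$. View the moves as a path in the Cayley graph of $F/F^{(l)}$. By (5), a forward traversal of an edge labeled $[g]$ changes the memory by

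$$D(u_{\mathrm{tail}},g)-D(u_{\mathrm{head}},1),$$

up to an error $\Lambda^{1-C}$. Here $u_{\mathrm{tail}}$ and $u_{\mathrm{head}}$ are the prefixes at the two ends of that traversal. A backward traversal changes it by the negative of the same expression.

The signed number of traversals of an edge is a homomorphism $F^{(l)}\to\mathbb Z$, so it vanishes on $F^{(l+1)}$. We can therefore pair each forward traversal with a backward traversal of the same edge. Prefixes at the same vertex are within $O(\Lambda^{l-C})$ in $d_l$, by induction. Lemma 1(d) shows that each pair contributes $O(\Lambda^{l+1-C})$. This proves the claim.

Hence $d(u_0,u_n)=O(\Lambda^{-3})$. By Lemma 1(a,b), the distance between $Q(\cdot\mid u_01)$ and $Q(\cdot\mid u_n1)$ tends to zero. But the two prefixes are informed and have different states, so this distance is at least $1/(2|\Gamma|+2)$. This contradiction proves the lower bound. ∎
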